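\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Transmission-Constrained Consensus Theorem, with a Correction in the Boundary Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the consensus theorem of Wang and Su for strongly connected networks with distorting links. Each link leaves a common interval unchanged, the distortion outside it is bounded by the identity and two rays of negative slopes $k_1,k_2$, and every value outside it is altered by some link that is continuous there. The theorem says that consensus is guaranteed exactly when $k_1k_2\le1$. We give a short proof from one piecewise quadratic Lyapunov function, valid for piecewise continuous distortions and nonunique solutions. The theorem is recovered in full when $k_1k_2\ne1$, and for continuous distortions also when $k_1k_2=1$. In the remaining case the original statement is false, as a two-agent example shows. There we prove that every solution still converges, and that consensus can fail only if one-sided limits at two jumps touch the two rays at mirror-image points.
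\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} protocols for multiagent systems (MASs) often have to respect constraints. One approach projects the agents' states onto convex sets \cite{nedic}. Another leaves the states free and modifies the messages. In the interval consensus of Fontan, Shi, Hu and Altafini \cite{fontan}, for example, each agent saturates the value it sends.

Wang and Su \cite{wang} allow a different function on every link, with neither monotonicity nor continuity required. Their main result \cite[Theorem 2]{wang} confines these functions between the identity and two rays of slopes $k_1,k_2<0$, and identifies $k_1k_2\le1$ as the condition for consensus. Their proof first establishes convergence to a cube, using six lemmas, a maximum of five functions, and estimates propagated along paths of the graph. It then invokes the robust consensus theorem of \cite{shi}, and ends with a case analysis showing that the states have a limit. The proof for saturations in \cite{fontan} has the same three stages. We know of no other proof of the general theorem.

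The present proof needs none of these stages. It rests on one observation: there is a strictly convex function $\phi$ that both rays multiply by exactly $k_1k_2$. If $k_1k_2\le1$, no link can increase $\phi$. A weighted sum of the values $\phi(x_i)$ is therefore nonincreasing, and the formula for its derivative identifies the limit.

The other ingredients are known. Sums of a convex function, weighted by the left null vector of the Laplacian, are classical for Markov chains. They were applied to consensus by Liu and Chen \cite{liuchen}, and by Mangesius and Delvenne \cite{mangesius}. The closest argument is that of Proskurnikov and Cao \cite[Section 4]{proskurnikov}. They first show that the agents' distances to a convex set become equal, and in this way obtain consensus of the moduli $|x_i|$ in Altafini's signed model \cite{altafini}. Our $\phi(x_i)$ is an asymmetric counterpart of $|x_i|^2$. We use these ideas, but no theorem from those papers.

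The contributions are the following.
\begin{enumerate}
\item Under the assumptions of \cite{wang}, we give a short, self-contained proof of the consensus theorem (Theorem \ref{th:main}). It covers classical, Carath\'eodory and Filippov solutions at once.
\item We correct the statement at $k_1k_2=1$. A particular configuration of two jumps, which we call a critical pair, can prevent consensus (Example \ref{ex:1}). Thus the literal statement cannot be proved in this case. We show that there is no other obstruction.
\item As by-products, we reprove the results on convergence to a cube and on stability of a given equilibrium \cite[Theorems 1 and 4]{wang}. For continuous functions their hypotheses are unchanged. For functions with jumps we add conditions on one-sided limits, and show that these cannot be omitted.
\end{enumerate}

Section II sets up the model and Section III states the results. Section IV contains the examples, and Section V concludes. The whole proof of the main theorem is in Appendix \ref{app:main}; Appendix \ref{app:extra} treats the by-products.

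\section{Preliminaries}

\subsection{Graph Theory}
The agents are indexed by $\mathbf N=\{1,\dots,n\}$, with $n\ge2$. The directed graph $\mathcal G$ is given by a nonnegative matrix $\mathcal A=[a_{ij}]$. We write $j\to i$, and speak of a link from $j$ to $i$, when $a_{ij}>0$. Put $\alpha_i=\sum_ja_{ij}$.

\subsection{Problem Statement}
Each link $j\to i$ carries a constraint function $f_{ji}:\mathbb R\to\mathbb R$, and the states obey
\begin{equation}\label{eq:mas}
\dot x_i=\sum_{j:\,j\to i}a_{ij}\big[f_{ji}(x_j)-x_i\big],\qquad i\in\mathbf N.
\end{equation}
Fix an interval $I=[\partial_m,\partial_M]$, possibly a single point, and slopes $k_1,k_2<0$. In \cite{wang} the two rays start at a point $(\partial,\partial)$ with $\partial\in I$. Replacing $x_i$ by $x_i-\partial$ and $f_{ji}(s)$ by $f_{ji}(s+\partial)-\partial$ preserves the form of \eqref{eq:mas}. We therefore take $\partial=0\in I$, so that the rays form the graph of
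\begin{equation*}
L(s)=\begin{cases}k_1s,& s\le0,\\ k_2s,& s\ge0.\end{cases}
\end{equation*}
The four assumptions of \cite{wang} then read as follows.

\begin{assumption}\label{as:1}
Every $f_{ji}$ is piecewise continuous: it has one-sided limits everywhere, and finitely many discontinuities in each bounded interval.
\end{assumption}

\begin{assumption}\label{as:2}
Every agent can be reached from every other along links; that is, $\mathcal G$ is strongly connected.
\end{assumption}

\begin{assumption}\label{as:3}
On every link,
\begin{alignat*}{2}
s&\le f_{ji}(s)<k_1s &\quad&\text{for }s<\partial_m,\\
k_2s&<f_{ji}(s)\le s &&\text{for }s>\partial_M.
\end{alignat*}
\end{assumption}

\begin{assumption}\label{as:4}
For each $s\notin I$, some $f_{ji}$ is continuous at $s$ and has $f_{ji}(s)\ne s$.
\end{assumption}

We call \eqref{eq:mas} \emph{admissible} if Assumptions \ref{as:1}--\ref{as:4} hold and every $f_{ji}$ is the identity on $I$. These are the hypotheses of \cite[Theorem 2]{wang}. In that case $I$ is the set of common fixed points of the $f_{ji}$, called the consensus zone. A solution \emph{reaches consensus} if all $x_i(t)$ tend to the same $v^*\in I$. The question is which slopes guarantee this for all admissible systems.

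\subsection{Notations and Some Definitions}
Let $F_{ji}(s)$ be the smallest closed interval containing $f_{ji}(s-)$, $f_{ji}(s)$ and $f_{ji}(s+)$. By Assumption \ref{as:1}, $F_{ji}$ has a closed graph and is bounded on bounded sets. Weak inequalities pass to one-sided limits, so Assumption \ref{as:3} gives
\begin{equation}\label{eq:sector}
F_{ji}(s)\subseteq\big[\min\{s,L(s)\},\,\max\{s,L(s)\}\big]
\end{equation}
for $s\notin I$. For an admissible system, \eqref{eq:sector} holds for all $s$.

A \emph{solution} is a locally absolutely continuous function $\mathbf x(t)$ that satisfies, for almost every $t$,
\begin{equation}\label{eq:sol}
\dot x_i=\sum_{j:\,j\to i}a_{ij}(y_{ji}-x_i),\qquad y_{ji}(t)\in F_{ji}\big(x_j(t)\big).
\end{equation}
This includes all classical, Carath\'eodory and Filippov solutions of \eqref{eq:mas}. For continuous $f_{ji}$, \eqref{eq:sol} is just \eqref{eq:mas}. Solutions exist locally from every initial state, and can be continued as long as they stay bounded \cite[\S7]{filippov}. We always continue them as far as possible.

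\begin{definition}\label{def:pair}
Numbers $u<0<v$ form a \textbf{critical pair} if $v=k_1u$, $u=k_2v$, and
\begin{enumerate}
\item some constraint function is discontinuous at $u$ and has $v$ as a one-sided limit there;
\item some constraint function is discontinuous at $v$ and has $u$ as a one-sided limit there.
\end{enumerate}
\end{definition}

There is no critical pair if $k_1k_2\ne1$, or if all the constraint functions are continuous.

\section{Main Results}

\subsection{Nonempty Consensus Zone: Consensus}
The following is the consensus theorem of \cite{wang}, with its boundary case corrected.

\begin{Theorem}\label{th:main}
Fix $I$, the slopes $k_1,k_2<0$, and a strongly connected graph $\mathcal G$.
\begin{enumerate}
\item[(a)] If $k_1k_2>1$, some admissible system on $\mathcal G$ with continuous constraint functions has an equilibrium whose entries are not all equal.
\item[(b)] If $k_1k_2\le1$, every solution of every admissible system on $\mathcal G$ converges. Either it reaches consensus, or the entries of its limit take two values that form a critical pair.
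\end{enumerate}
Hence all solutions of all admissible systems without a critical pair reach consensus \textbf{if and only if} $k_1k_2\le1$.
\end{Theorem}

\begin{remark}
The words ``without a critical pair'' are the only addition to \cite[Theorem 2]{wang}. They exclude nothing unless $k_1k_2=1$, and Example \ref{ex:1} shows that they cannot then be deleted.
\end{remark}

\begin{remark}
The proof also determines which admissible systems fail at $k_1k_2=1$. By \eqref{eq:limit} below, the limit $\xi$ of a solution satisfies $\xi_i\in F_{ji}(\xi_j)$ on every link. Conversely, any such $\xi$ is a constant solution of \eqref{eq:sol}. So some solution of \eqref{eq:sol} fails to reach consensus exactly when there is such a $\xi$ whose values form a critical pair.
\end{remark}

\subsection{Convergence Analysis}
The next result corresponds to \cite[Theorem 1]{wang}, in which the functions need not be the identity on $I$. It is not used in the proof of Theorem \ref{th:main}.

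\begin{Theorem}\label{th:cube}
Let Assumptions \ref{as:1}--\ref{as:4} hold with $k_1k_2\le1$ and no critical pair. If $F_{ji}(s)\subseteq I$ for every link and every $s\in I$, then the distance from $\mathbf x(t)$ to $I^n$ tends to zero along every solution.

Conversely, let a function $f$ satisfy Assumptions \ref{as:1} and \ref{as:3}, with $f(I)\not\subseteq I$. Then $f$ occurs in a system that satisfies Assumptions \ref{as:1}--\ref{as:4} and has an equilibrium outside $I^n$.
\end{Theorem}

\subsection{Stability and Uniqueness of Equilibria}
A change of coordinates in Theorem \ref{th:main} gives the counterpart of \cite[Theorem 4]{wang}. Here the consensus zone may be empty.

\begin{Corollary}\label{co:eq}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and let $\mathbf e$ be an equilibrium of \eqref{eq:mas}. Suppose that the functions
\begin{equation*}
g_{ji}(s)=f_{ji}(e_j+s)-f_{ji}(e_j)
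\end{equation*}
satisfy Assumptions \ref{as:3} and \ref{as:4} with $I=\{0\}$ and $k_1k_2\le1$, and have no critical pair. Then $\mathbf e$ is globally asymptotically stable, and so is the only equilibrium.
\end{Corollary}

The existence of an equilibrium, which is the subject of \cite[Theorems 3 and 5]{wang}, is not treated here.

\section{Examples}
Both examples are solved in closed form, and all their links have weight one. They show why conditions on one-sided limits are needed.

\begin{example}\label{ex:1}
Take any $I$ and any slopes with $k_1k_2=1$. Choose $v>\partial_M$ so large that $u=k_2v<\partial_m$; then $v=k_1u$. One instance is $I=[-1,1]$, $k_1=k_2=-1$, $v=-u=2$. Let $P(s)$ be the point of $I$ nearest to $s$, and join two agents by
\begin{equation*}
f_{12}(s)=\begin{cases}u,&s>v,\\P(s),&s\le v,\end{cases}\quad
f_{21}(s)=\begin{cases}v,&s<u,\\P(s),&s\ge u.\end{cases}
\end{equation*}
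Assumption \ref{as:3} holds because $P$ satisfies it, $k_2s<u<s$ for $s>v$, and $s<v<k_1s$ for $s<u$. Assumption \ref{as:4} holds because neither function has a fixed point outside $I$, and they jump at different points. So the system is admissible. However,
\begin{equation*}
x_1(t)=v+e^{-t},\qquad x_2(t)=u-e^{-t}
\end{equation*}
is a solution with limit $(v,u)$. It is smooth and never meets a discontinuity, so the failure does not depend on the notion of solution.

This contradicts Theorems 1 and 2 of \cite{wang} as stated, and also Theorem 4 there when $I=\{0\}$. The contraction factors in the proof of \cite[Theorem 1]{wang} depend on the current state, and need not stay away from one.
\end{example}

\begin{example}\label{ex:2}
In Theorem \ref{th:cube}, the condition $F_{ji}(s)\subseteq I$ cannot be weakened to $f_{ji}(s)\in I$. Take $I=[-1,1]$, $k_1=-1/2$, $k_2=-2$, and the cycle $1\to2\to3\to1$. Let $f_{12}(s)$ equal $-3/2$ for $s>1$ and $0$ otherwise. Let $f_{23}\equiv0$ and $f_{31}(s)=\max\{1-|s|,0\}$. Assumptions \ref{as:1}--\ref{as:4} hold, each function maps $I$ into $I$, and there is no critical pair. Yet $(1+e^{-t},-3/2,0)$ is a solution.
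\end{example}

\section{Conclusion}
For admissible systems, the condition $k_1k_2\le1$ ensures that no link increases a certain strictly convex function. A single identity then shows that every solution converges. The limit is a consensus in $I$, except possibly when $k_1k_2=1$ and two jumps form a critical pair.

\appendices
\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{Technical lemma}
For a convex $C^1$ function $\psi$, let
\begin{equation*}
D_\psi(y,s)=\psi(y)-\psi(s)-\psi'(s)(y-s)\ge0
\end{equation*}
be its Bregman divergence. If $\psi$ is strictly convex, then $D_\psi(y,s)=0$ only for $y=s$.

\begin{Lemma}\label{le:id}
Under Assumption \ref{as:2} there are weights $p_i>0$ with sum one such that, for every convex $C^1$ function $\psi$ and every solution, at almost every time
\begin{multline}\label{eq:id}
-\frac{d}{dt}\sum_ip_i\psi(x_i)\\
=\sum_{j\to i}p_ia_{ij}\Big[D_\psi(y_{ji},x_i)+\big(\psi(x_j)-\psi(y_{ji})\big)\Big],
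\end{multline}
where the sum on the right runs over all links.
\end{Lemma}

\begin{IEEEproof}
The weights are the usual left null vector of the Laplacian, whose construction we recall. The matrix $\operatorname{diag}(\alpha_i)-\mathcal A$ has zero row sums, so it has a left null vector $q$ with $\sum_i|q_i|=1$. Put $p_i=|q_i|$. Then $\alpha_jp_j\le\sum_ip_ia_{ij}$ for all $j$. Both sides have the same sum over $j$, so
\begin{equation}\label{eq:bal}
\alpha_jp_j=\sum_ip_ia_{ij},\qquad j\in\mathbf N.
\end{equation}
If $p_j=0$ and $j\to i$, then $p_i=0$. Strong connectivity therefore makes all $p_i$ positive.

The bracket in \eqref{eq:id} equals
\begin{equation*}
\big(\psi(x_j)-\psi(x_i)\big)-\psi'(x_i)(y_{ji}-x_i).
\end{equation*}
With the weights $p_ia_{ij}$, the first part sums to zero by \eqref{eq:bal}. The rest sums to the left side of \eqref{eq:id} by \eqref{eq:sol}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}

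\subsubsection{Necessity, part (a)}
Since $k_1k_2>1$, there is $\rho$ with $1/|k_2|<\rho<|k_1|$. Choose $u<\partial_m$ such that $v=\rho|u|>\partial_M$. Then $v<k_1u$ and $k_2v<u$. Let $g$ interpolate linearly between the points
\begin{equation*}
(u,v),\quad(\partial_m,\partial_m),\quad(\partial_M,\partial_M),\quad(v,u),
\end{equation*}
and extend it continuously by constants outside $[u,v]$. The inequalities $s<g(s)<k_1s$ hold for $s\le u$, and hold weakly at $\partial_m$. By linearity they hold for all $s<\partial_m$. Likewise $k_2s<g(s)<s$ for $s>\partial_M$.

Put $g$ on the links, in either direction, between agent $1$ and the other agents. Put the identity on all remaining links. This system is admissible, and $(u,v,\dots,v)$ is an equilibrium.

\subsubsection{Sufficiency, part (b)}
Fix a solution of an admissible system, and let $k_1k_2\le1$.

\medskip
\emph{Step 1: No link increases $\phi$.}
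Define
\begin{equation}\label{eq:phi}
\phi(s)=\begin{cases}|k_1|\,s^2,&s\le0,\\ |k_2|\,s^2,&s\ge0.\end{cases}
\end{equation}
This function is $C^1$ and strictly convex. Since $L$ reverses signs,
\begin{equation*}
\phi\big(L(s)\big)=k_1k_2\,\phi(s)\le\phi(s).
\end{equation*}
By \eqref{eq:sector} and convexity,
\begin{equation}\label{eq:dec}
\phi(y)\le\phi(s)\quad\text{for all }y\in F_{ji}(s).
\end{equation}
So for $\psi=\phi$, both terms in each bracket of \eqref{eq:id} are nonnegative. Hence $V(t)=\sum_ip_i\phi(x_i(t))$ is nonincreasing. It follows that $\mathbf x$ is bounded and exists for all future times, that the $y_{ji}$ and $\dot{\mathbf x}$ are bounded, and that $V$ has a limit $c\ge0$.

\medskip
\emph{Step 2: The solution converges.}
Let $\xi$ be a limit point of $\mathbf x(t)$ as $t\to\infty$. Choose times $t_r\to\infty$, $r=1,2,\dots$, with $\mathbf x(t_r)\to\xi$ and $V(t_r)<c+1/r^2$. On $[t_r,t_r+1/r]$ the function $V$ drops by less than $1/r^2$. This interval therefore contains a time $\tau_r$ at which \eqref{eq:id} holds and $-\dot V(\tau_r)<1/r$.

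Since $\dot{\mathbf x}$ is bounded, $\mathbf x(\tau_r)\to\xi$. Along a subsequence, $y_{ji}(\tau_r)\to\eta_{ji}$ on every link, and $\eta_{ji}\in F_{ji}(\xi_j)$ because $F_{ji}$ has a closed graph. Each nonnegative term of \eqref{eq:id} vanishes in the limit:
\begin{equation*}
D_\phi(\eta_{ji},\xi_i)=0,\qquad\phi(\xi_j)=\phi(\eta_{ji}).
\end{equation*}
The first equation gives $\eta_{ji}=\xi_i$. Thus, on every link,
\begin{equation}\label{eq:limit}
\xi_i\in F_{ji}(\xi_j)\quad\text{and}\quad\phi(\xi_i)=\phi(\xi_j).
\end{equation}
By connectivity the numbers $\phi(\xi_i)$ are all equal, and their weighted mean is $c$. So every $\xi_i$ is a root of $\phi=c$. This equation has at most two roots, and hence $\mathbf x(t)$ has finitely many limit points. The limit set of a bounded continuous curve is connected, so $\mathbf x(t)$ converges to a single point $\xi$.

\medskip
\emph{Step 3: The limit is identified.}
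Suppose that all $\xi_i$ equal $v^*$. By \eqref{eq:limit}, $v^*\in F_{ji}(v^*)$ on every link, and Assumption \ref{as:4} gives $v^*\in I$. This is consensus.

Otherwise the entries of $\xi$ are the two roots $u<0<v$ of $\phi=c$. By strong connectivity, some link leads from an agent with limit $u$ to one with limit $v$, and some link leads from an agent with limit $v$ to one with limit $u$. On these links \eqref{eq:limit} reads $v\in F_{ji}(u)$ and $u\in F_{j'i'}(v)$. By \eqref{eq:sector}, $v\le k_1u$ and $u\ge k_2v$, so
\begin{equation*}
v\le k_1u\le k_1k_2v\le v.
\end{equation*}
Equality holds throughout, that is, $v=k_1u$ and $u=k_2v$. In particular $v$ is the upper endpoint of $F_{ji}(u)$. But $f_{ji}(u)<k_1u$: this is Assumption \ref{as:3} if $u\notin I$, and follows from $f_{ji}(u)=u$ if $u\in I$. So $v$ is a one-sided limit of $f_{ji}$ at $u$ that differs from $f_{ji}(u)$. The same argument applies to $f_{j'i'}$ at $v$. Hence $u,v$ form a critical pair.\hfill$\blacksquare$

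\begin{remark}
Step 2 is LaSalle's argument, carried out directly so that neither continuity of the vector field nor uniqueness of solutions is needed. As in \cite{wang}, the necessity proof is modelled on the bipartite consensus of \cite{altafini}. The interpolation adapts that idea to arbitrary $I$ and unequal slopes.
\end{remark}

\section{Proofs of Theorem \ref{th:cube} and Corollary \ref{co:eq}}\label{app:extra}

\subsection{Proof of Theorem \ref{th:cube}}

\subsubsection{Necessity}
Let $s_0\in I$ and $f(s_0)\notin I$. On the cycle $1\to2\to3\to1$, take $f_{12}=f$ and $f_{23}\equiv0$. Let $f_{31}$ equal $s_0$ on $I$ and $0$ elsewhere. Assumptions \ref{as:1}--\ref{as:4} hold, and $(s_0,f(s_0),0)$ is an equilibrium.

\subsubsection{Sufficiency}
With $\phi$ as in \eqref{eq:phi}, put
\begin{equation*}
\psi=\big(\max\{\phi-\max\nolimits_I\phi,\,0\}\big)^2.
\end{equation*}
This function is convex and $C^1$, and tends to infinity with $|s|$. It satisfies $\psi(y)\le\psi(s)$ for $y\in F_{ji}(s)$. Indeed, both sides vanish if $s\in I$, and \eqref{eq:dec} still holds if $s\notin I$. By Lemma \ref{le:id}, every solution is bounded. Define
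\begin{gather*}
M_i=\limsup_{t\to\infty}x_i(t),\qquad M=\max_iM_i,\\
m=\min_i\,\liminf_{t\to\infty}x_i(t).
\end{gather*}
We must show that $M\le\partial_M$ and $m\ge\partial_m$.

Suppose that $M>\partial_M$. We claim that $y\ge M$ for some link, some $s\in[m,\partial_m)$ and some $y\in F_{ji}(s)$. Assume not. Recall that $y\le\partial_M$ when $s\in I$, and $y\le s$ when $s>\partial_M$. So every $y\in F_{ji}(s)$ with $s\in[m,M]$ satisfies $y\le M$, with equality only if $s=M$.

Let $\bar y_{ji}=\limsup_{t\to\infty}y_{ji}(t)$. Since $F_{ji}$ has a closed graph, $\bar y_{ji}\in F_{ji}(s)$ for some limit point $s$ of $x_j$. Hence $\bar y_{ji}\le M$, and equality forces $M_j=M$ and $M\in F_{ji}(M)$. Variation of constants in \eqref{eq:sol} gives
\begin{equation*}
\alpha_iM_i\le\sum_{j:\,j\to i}a_{ij}\bar y_{ji}.
\end{equation*}
So if $M_i=M$, then $\bar y_{ji}=M$ on every link into $i$. By strong connectivity, $M\in F_{ji}(M)$ on all links. This contradicts Assumption \ref{as:4} and proves the claim.

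Thus $M>\partial_M$ implies $m<\partial_m$ and
\begin{equation*}
M\le y\le k_1s\le k_1m.
\end{equation*}
By symmetry, $m<\partial_m$ implies $M>\partial_M$ and
\begin{equation*}
m\ge y'\ge k_2s'\ge k_2M
\end{equation*}
for some $s'\in(\partial_M,M]$ and $y'\in F_{j'i'}(s')$. If either case occurs then both do, and $M\le k_1m\le k_1k_2M\le M$. All these inequalities are then equalities, so $M=k_1m\in F_{ji}(m)$ and $m=k_2M\in F_{j'i'}(M)$. As in Step 3 above, $m,M$ form a critical pair, which was excluded.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{co:eq}}
Subtracting the equilibrium equations shows that $\varepsilon=\mathbf x-\mathbf e$ is a solution of the system with constraint functions $g_{ji}$. That system is admissible with $I=\{0\}$, so $\varepsilon(t)\to0$ by Theorem \ref{th:main}. By Step 1 of its proof, the positive definite function $\sum_ip_i\phi(\varepsilon_i)$ is nonincreasing. This gives stability.\hfill$\blacksquare$

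\end{document}
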